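# IF-Boost: Any Better-than-Trivial Procedure Recovers the Influential Features in High-Dimensional Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for high-dimensional clustering assume that a rough first answer can be refined into the exact set of influential features. We prove that, in the two-class rare/weak model, this is true of every procedure that can be rerun and that beats a trivial benchmark. The procedure may select features slightly better than at random, guess whether two samples share a class, or only test whether classes exist. Our algorithm, *IF-Boost*, calls it polynomially many times and recovers the influential features exactly. The sample size, dimension and sparsity are unchanged. The signal must be stronger by a logarithmic factor, or by a constant factor when the benchmark is beaten polynomially. As a consequence, if exact recovery is computationally hard, then two explicit quadratic rules are optimal among all efficient procedures, including the leading constant. For arbitrary mean structures, we also turn tests into true discoveries, with an arbitrarily small loss of signal in very high dimension.

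## 1 INTRODUCTION

Suppose that $n$ samples are measured on $p$ features, and that only $s$ features, the influential ones, separate two hidden classes. The basic model is the rare/weak model of Jin, Ke and Wang (2017), which we take with a fixed number of signals:

$$X=\tau\,\ell\,\mathbf 1_I^\top+Z\in\mathbb R^{n\times p}.\tag{1}$$

Here $\ell\in\{\pm1\}^n$ holds the labels, $I$ is the set of $s$ influential features, and $Z$ has independent $N(0,1)$ entries. With known labels, $I$ can be recovered when $\tau^2\gtrsim(\log p)/n$. Without labels, and for $s\le\sqrt p$, the known efficient methods need $\tau^2$ of order $n^{-1/2}$, up to logarithms.

Iterative methods try to enter this gap. The i-IF-Learn framework of Ma, Wang and Fan (2026) alternates between selecting features and estimating labels, and uses a test to decide how far to trust the current answer. Their Theorem 3.1 states that labels with any constant accuracy above $1/2$ lead to recovery of $I$ near the supervised signal level. Its proof treats the estimated labels as independent of the noise.

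Some such assumption is needed. Put $\Delta=\tau\sqrt s$ and $U_i=\sum_{j\in I}X_{ij}/\sqrt s$. Let $\hat\ell_i=\operatorname{sign}(U_i)$ if $|U_i|\le t$ and $\hat\ell_i=-\operatorname{sign}(U_i)$ otherwise, with $t$ chosen so that $E[\hat\ell_iU_i]=0$. Then every feature has the same mean in the two estimated classes, so comparing means reveals nothing. Yet these labels beat chance. Since $E[\ell_i\mid U_i]=\tanh(\Delta U_i)$, concavity gives

$$E[\hat\ell_i\ell_i]=E\big|\tanh(\Delta U_i)-U_i\tanh(\Delta t)/t\big|>0 .$$

This leaves a basic question. *When the first answer depends on the data in an arbitrary way, how weak can it be and still lead to exact recovery?* We answer it when the procedure that produced the first answer can be run again.

### 1.1 Related Work

Screening followed by clustering was analyzed by Azizyan, Singh and Wasserman (2013) and Jin and Wang (2016). Schemes that alternate the two steps include Witten and Tibshirani (2010), Arias-Castro and Pu (2017) and Liu et al. (2023). These works concern particular algorithms.

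Jin, Ke and Wang (2017) studied clustering, feature recovery and testing, with a separate phase diagram for each. Evidence of computational hardness comes from statistical queries (Fan et al., 2018), reductions from variants of planted clique (Brennan and Bresler, 2020), and low-degree polynomials (Löffler, Wein and Bandeira, 2022; Even, Giraud and Verzelen, 2025). Hardness of testing is often used to deduce hardness of recovery (Brennan, Bresler and Huleihel, 2018; Li, 2026). We prove the opposite implication, for which we know no earlier result in sparse mixtures.

The closest work concerns planted clique. Alon et al. (2007) reduced search to very reliable decision. Hirahara and Shimizu (2023, 2024) proved that many search and decision versions of the conjecture are equivalent, and that edge counting is then nearly optimal. Nagda and Raghavendra (2025) obtained the leading constant of the optimal advantage. We take from these works the plan of re-randomizing an instance so that success on average becomes success on the given instance. Their optimal-advantage reductions change the graph or clique size by polynomial factors. Ours keeps $(n,p,s)$ fixed and also covers prediction of labels.

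Averaging a selector over perturbed data is the idea of stability selection (Meinshausen and Bühlmann, 2010). Scoring inputs by smoothed derivatives along a path resembles integrated gradients (Sundararajan, Taly and Yan, 2017) and SmoothGrad (Smilkov et al., 2017). Our path is the stochastic localization process of Eldan (2013).

### 1.2 Our Contribution

Define the benchmark

$$a=s\tau^2\left(\frac1{\sqrt p}+\frac sp\right).\tag{2}$$

- **Weak answers give exact recovery.** It is enough to have a selector whose true positive rate exceeds its false positive rate by a constant factor. So is a same-class predictor with advantage $C_0a$, or a test with advantage $C_0\sqrt n\,a$ (Theorem 3.1).
- **The requirement on labels is very mild.** At the signal level $\tau=\log^2p/\sqrt n$ of Ma, Wang and Fan, with $s\le p^{1/2-c}$, it suffices that $E\langle\hat\ell,\ell\rangle^2\ge(1+\delta)n$. Coin flips give exactly $n$.
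- **The benchmarks are optimal.** Assuming only that exact recovery is hard, we determine the best efficient performance on all three tasks up to a factor $1+o(1)$ (Theorem 3.2).
- **Tests give discoveries for every mean structure.** This includes many classes, unequal strengths and nonlinear signals (Theorem 3.3).

### 1.3 Organization

Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendix. The paper is theoretical and reports no experiments.

## 2 ALGORITHM: BOOSTING A WEAK PROCEDURE

Let $\mathcal A$ be a possibly randomized procedure designed for signal strength $\tau$. It is of one of three kinds:

- a *selector* returns a subset of $[p]$;
- a *pair rule* returns a guess of $\ell_1\ell_2$ in $[-1,1]$;
- a *test* returns a number in $[-1,1]$, with large values indicating that classes exist.

The data have strength $\tau'>\tau$. For selectors, set $\eta=\tau/\tau'$. For the other two kinds, set $\eta=\tau/(\lambda\tau')$ and $\sigma=\sqrt{1-\lambda^2}$, where $\lambda=1/\sqrt2$ unless stated otherwise. Below, $Z',Z'',G,G'$ denote fresh standard Gaussian $n\times p$ matrices.

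> **Algorithm 1: IF-Boost**
>
> **Require:** data $X$, procedure $\mathcal A$, sparsity $s$, number of rounds $T$, exponent $b\ge3$.
> **Ensure:** features $\hat I$ and labels $\hat\ell$.
>
> Repeat Steps 1 and 2 independently $T$ times.
>
> **Step 1.** Form $X^\sharp=\eta X+\sqrt{1-\eta^2}\,Z'$.
>
> **Step 2.** Give the rows of $X^\sharp$ random signs and permute its columns at random. Compute the scores $V$ of Section 2.1, then undo the permutation.
>
> **Step 3.** Average the scores over the rounds, and raise any average below $p^{-b}$ to $p^{-b}$. Select $\hat I$ as in Section 2.2.
>
> **Step 4.** Set $\hat\ell_i=\operatorname{sign}\big(\sum_{j\in\hat I}X_{ij}\big)$.

### 2.1 Screening Statistic

For a selector, $V_j$ is the indicator that $\mathcal A$ selects feature $j$.

A pair rule or a test names no features, so we measure which features it responds to. Choose a set $\mathcal R$ of row pairs and random row weights $c\in[-1,1]^n$ as follows.

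- For a pair rule, $\mathcal R=\{(1,2)\}$. The weights $c_1,c_2$ are independent and uniform on $[-1,1]$, and the other weights equal 1.
- For a test, $\mathcal R=\{(i,i):i\le n\}$. Draw $t$ from the exponential law with mean 4, and set $c_i=\tanh(t+\sqrt t\,g_i)$ with independent standard normal $g_i$.

Let $\tilde X$ be the signed and permuted matrix from Step 2, and let $Y$ have rows $Y_i=c_i\tilde X_i+\sqrt{1-c_i^2}\,Z''_i$. For entries $\alpha,\beta\in[n]\times[p]$, put

$$h_{\alpha,\beta}(G)=\frac{\mathcal A(\lambda Y+\sigma G)-\sigma^2\mathcal A(G)}{\sqrt8}\,\big(G_\alpha G_\beta-1\{\alpha=\beta\}\big).\tag{3}$$

The score of a pair of features is

$$V_{jk}=\sum_{(i,i')\in\mathcal R}h_{ij,i'k}(G)\,h_{ij,i'k}(G').\tag{4}$$

Finally, replace $V$ by $(V+V^\top)/2$. One round makes four independent calls to $\mathcal A$.

### 2.2 Feature Selection

Let $\hat q$ denote the averages from Step 3. For a selector, keep the $s$ largest $\hat q_j$. Otherwise, form the three rankings

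$$S_j^{(1)}=\hat q_{jj},\qquad S_j^{(2)}=\min_{k\ne j}\hat q_{jk},\qquad S_j^{(3)}=\max_{k\ne j}\hat q_{jk}.$$

Take the ranking with the largest ratio between its $s$-th and $(s+1)$-th largest values, and keep its top $s$ features.

## 3 MODEL ASSUMPTIONS AND THEORETICAL GUARANTEE

Throughout, $2\le s<p/2$. Let $P_\tau$ be the law of (1) with $\ell$ and $I$ independent and uniform. Algorithms know the parameters, use real arithmetic, and can draw Gaussian variables. For a selector, define

$$\mathrm{TPR}=\frac{E_\tau|\mathcal A(X)\cap I|}{s},\qquad \mathrm{FPR}=\frac{E_\tau|\mathcal A(X)\setminus I|}{p-s}.$$

The advantage $\mathrm{Adv}$ is $E_\tau[\ell_1\ell_2\mathcal A(X)]$ for a pair rule, and $E_\tau\mathcal A(X)-E_0\mathcal A(X)$ for a test.

**Theorem 3.1.** *Fix $b\ge3$. There are an absolute constant $C_0$ and a constant $C=C(b)$ with the following property. Suppose that, at strength $\tau$, the procedure $\mathcal A$ is one of these:*

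- *(a) a selector with $\mathrm{TPR}\ge R\max(\mathrm{FPR},p^{-b})$, where $1<R\le p$;*
- *(b) a pair rule with $\mathrm{Adv}\ge Ra$, where $C_0\le R\le p$;*
- *(c) a test with $\mathrm{Adv}\ge R\sqrt n\,a$, where $C_0\le R\le p$.*

*Let the data follow (1), for any fixed $\ell$ and $I$, at strength*

$$\tau'\ge C\tau\,\frac{\log p}{\log R}.$$

*Then IF-Boost with $T=\lceil Cn^2p^{2b+4}/\log^2R\rceil$ returns $\hat I=I$ with probability at least $1-1/p$. Its expected fraction of wrong labels exceeds the Bayes error $\Phi(-\tau'\sqrt s)$ by at most $1/p$.*

Every clustering method gives a pair rule: permute the rows at random, cluster, and return the product of the labels given to samples 1 and 2. Its advantage is

$$\frac{E\langle\hat\ell,\ell\rangle^2-n}{n(n-1)}.$$

If $\tau=\log^2p/\sqrt n$ and $s\le p^{1/2-c}$, then $na\le 2p^{-c}\log^4p$. Hence $E\langle\hat\ell,\ell\rangle^2\ge(1+\delta)n$ gives exact recovery at strength $O(\tau/c)$ for large $p$.

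For $s\le p^{1/2-c}$, the theorem also makes testing and recovery equivalent up to a constant factor in $\tau$. Ranking the columns by their norms already recovers $I$ when

$$n\tau^2\ge C\big(\sqrt{n\log p}+\log p\big).\tag{5}$$

When (5) fails, $\sqrt n\,a=O(p^{-c}\log p)$, so a test with constant advantage satisfies (c) with $R=p^{c/2}$. Conversely, from data of strength $\sqrt2\tau$, the matrices $(X\pm Z')/\sqrt2$ are two copies of strength $\tau$ with independent noise. Run a recovery algorithm on both, under independent random column permutations, and test whether the two answers agree.

The next theorem describes what remains possible when recovery is hard. Let $\Pi=E[\mathbf 1_I\mathbf 1_I^\top]$ and define

$$Q=\tau^2X_1^\top\Pi X_2,\qquad L=\frac{\tau^2}2\sum_{i=1}^n\big(X_i^\top\Pi X_i-\operatorname{tr}\Pi\big).$$

The statistic $Q$ uses only the inner product of two samples and the product of their sums.

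Let all parameters depend on $p\to\infty$. We call exact recovery *hard at $\tau'$* if every algorithm with running time polynomial in $np$ has $P_{\tau'}(\hat I=I)<1-1/p$ for all large $p$.

**Theorem 3.2.** *Suppose that exact recovery is hard at $\tau'$, and let $\tau=o(\tau'/\log p)$. Then the following hold at strength $\tau$ for every polynomial-time procedure $\mathcal A$.*

- *(a) A selector has $\mathrm{TPR}\le(1+o(1))\,\mathrm{FPR}+p^{-b}$ for every fixed $b$.*
- *(b) If $\sqrt n\,a\to0$, a pair rule has $\mathrm{Adv}=E_0[\mathcal A(X)Q]+o(a)$.*
- *(c) If $\sqrt n\,a\to0$, a test has $\mathrm{Adv}=E_0[\mathcal A(X)L]+o(\sqrt n\,a)$.*

*In (b) and (c), the rules $\operatorname{sign}(Q)$ and $\operatorname{sign}(L)$ are therefore optimal up to a factor $1+o(1)$. Their advantages are of order $a$ and $\sqrt n\,a$. The condition $\sqrt n\,a\to0$ is automatic when $s\le\sqrt p$.*

In particular, the other $n-2$ samples are asymptotically of no use for deciding efficiently whether two given samples share a class. The theorem also shows that the benchmarks in Theorem 3.1 have the right order.

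Our last result drops model (1). Let $M$ be any $n\times p$ matrix with $s$ nonzero columns, and let $M'$ be $M$ with its rows and columns permuted uniformly at random. Now $I$ denotes the set of nonzero columns of $M'$. Call $M$ *balanced* if any nonzero column can be sent to any other by row and column permutations that together fix $M$. An example is $K$ classes of equal size, each with the same number of equally strong marker features.

**Theorem 3.3.** *Suppose a test has advantage $\varepsilon=E\mathcal A(M'+Z)-E\mathcal A(Z)>0$, and that one of the following holds:*

- *(i) $\varepsilon\ge R\|M\|_F\sqrt{s/p}$ with $R\ge3$, and $\kappa\ge C\log p/\log R$ for an absolute constant $C$;*
- *(ii) $\varepsilon\ge p^{-\delta}s\|M\|_F$ and $\kappa=1+\gamma$, where $\gamma>0$ is any constant and $\delta=\delta(\gamma)>0$.*

*Then an algorithm with polynomial running time and polynomially many calls to $\mathcal A$ maps $\kappa M'+Z$ to a set with $\emptyset\ne\hat I\subseteq I$, with probability tending to one as $p\to\infty$. It does not need to know $M$. If $M$ is balanced, then $\hat I=I$ with probability tending to one.*

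## 4 DISCUSSION

For iterative clustering in model (1), the whole computational difficulty lies in the first nontrivial step, up to a logarithmic factor in the signal. A rerunnable procedure that improves on the benchmarks can be amplified to exact recovery, however its errors depend on the noise. If exact recovery is hard, no efficient choice of embedding, weight or stopping rule improves on them.

The results have limits. They do not prove that recovery is hard, and they assume a known noise level. The number of rounds is polynomial but far too large for practice. We do not claim that the factor $\log p/\log R$ is optimal. For unequal signal strengths, Theorem 3.3 guarantees true discoveries but not all of them.

If the influential means carry random signs, the proof that $\hat I=I$ in Theorem 3.1 is unchanged once random column signs are added to Step 2. In that model the term $s/p$ in (2) may be unnecessary. This matters only for $s\gg\sqrt p$, and we leave it open.

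## References

- Alon, N., Andoni, A., Kaufman, T., Matulef, K., Rubinfeld, R. and Xie, N. (2007). Testing $k$-wise and almost $k$-wise independence. *STOC*.
- Arias-Castro, E. and Pu, X. (2017). A simple approach to sparse clustering. *Comput. Statist. Data Anal.*
- Azizyan, M., Singh, A. and Wasserman, L. (2013). Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. *NeurIPS*.
- Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.*
- Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.
- Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*
- Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
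- Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. Preprint.
- Hirahara, S. and Shimizu, N. (2023). Hardness self-amplification: simplified, optimized, and unified. *STOC*.
- Hirahara, S. and Shimizu, N. (2024). Planted clique conjectures are equivalent. *STOC*.
- Jin, J., Ke, Z. T. and Wang, W. (2017). Phase transitions for high dimensional clustering and related problems. *Ann. Statist.*
- Jin, J. and Wang, W. (2016). Influential features PCA for high dimensional clustering. *Ann. Statist.*
- Li, Z. (2026). Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410.
- Liu, T., Lu, Y., Zhu, B. and Zhao, H. (2023). Clustering high-dimensional data via feature selection. *Biometrics*.
- Löffler, M., Wein, A. S. and Bandeira, A. S. (2022). Computationally efficient sparse clustering. *Inf. Inference*.
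- Ma, C., Wang, W. and Fan, S. (2026). i-IF-Learn: iterative feature selection and unsupervised learning for high-dimensional complex data. *AISTATS*. arXiv:2603.24025.
- Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B*.
- Nagda, A. and Raghavendra, P. (2025). On optimal distinguishers for planted clique. Preprint.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*
- Smilkov, D., Thorat, N., Kim, B., Viégas, F. and Wattenberg, M. (2017). SmoothGrad: removing noise by adding noise. Preprint.
- Sundararajan, M., Taly, A. and Yan, Q. (2017). Axiomatic attribution for deep networks. *ICML*.
- Witten, D. M. and Tibshirani, R. (2010). A framework for feature selection in clustering. *J. Amer. Statist. Assoc.*

## A TECHNICAL DETAILS AND PROOFS

### A.1 The Effect of Fresh Noise

Write $N_\eta F(z)=EF(\eta z+\sqrt{1-\eta^2}Z')$, and let $\|F\|_r=(EF(Z)^r)^{1/r}$ for $F\ge0$. Put $r'=1+(r-1)\eta^2$. We use two classical inequalities:

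- $\|N_\eta F\|_r\le\|F\|_{r'}$ for $r>1$ (Nelson, 1973);
- $\|N_\eta F\|_r\ge\|F\|_{r'}$ for $r<1$ (Borell, 1982).

Suppose $F$ takes values in $[0,1]$ and has mean $m$. Comparing $F^{r'}$ with $F$ gives

$$\|N_\eta F\|_r\le m^{1/r'}\quad(r>1),\qquad \|N_\eta F\|_r\ge m^{1/r'}\quad(r<0<r').\tag{6}$$

The next lemma shows that one data set suffices to estimate a mean over fresh noise with small *relative* error, even when that mean is polynomially small.

**Lemma A.1.** *Fix a matrix $M$, $b\ge3$ and $R\in(1,p]$. Let $V(x)$ be a random score with $F(x)=EV(x)\in[0,1]$ and $EV(x)^2\le n^2$ for all $x$. Put $m=EF(M+Z)$, and suppose that*

$$0<\eta\le\frac{\log R}{10(2b+4)\log p},\qquad T\ge\frac{100\,n^2p^{2b+4}}{\log^2R}.\tag{7}$$

*Given $X=M/\eta+Z$, let $\bar V$ be the average of $T$ conditionally independent copies of $V(\eta X+\sqrt{1-\eta^2}Z')$. Then, with probability at least $1-3p^{-4}$,*

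$$R^{-1/5}\le\frac{\bar V\vee p^{-b}}{m\vee p^{-b}}\le R^{1/5}.$$

*Proof.* The conditional mean $q=E[\bar V\mid X]$ is $N_\eta$ applied to $F(M+\cdot)$, evaluated at $Z$. Use (6) with $r=\pm1/\eta$. Since $\eta\le1/100$, we obtain

$$\|q\|_{1/\eta}\le m^{1-\eta},\qquad \|q\|_{-1/\eta}\ge m^{1+2\eta}.$$

By Markov's inequality, with probability at least $1-2p^{-4}$,

$$p^{-4\eta}m^{1+2\eta}\le q\le p^{4\eta}m^{1-\eta}.$$

Treating the cases $m\ge p^{-b}$ and $m<p^{-b}$ separately, this implies

$$\left|\log\frac{q\vee p^{-b}}{m\vee p^{-b}}\right|\le(2b+4)\eta\log p\le\frac{\log R}{10}.$$

By Chebyshev's inequality, $|\bar V-q|\le p^{-b}(\log R)/10$ with probability at least $1-p^{-4}$. The map $x\mapsto\log(x\vee p^{-b})$ is $p^b$-Lipschitz, and the lemma follows. ∎

### A.2 Proof of Theorem 3.1

On the event $\hat I=I$, Step 4 of the algorithm is the Bayes rule. It therefore suffices to prove the claim about $\hat I$.

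**Step 1: Selectors.** Fix $\ell$ and $I$. After the random signs and permutation, $X^\sharp$ has law $P_\tau$. Given the transformed signal and noise, the image of a fixed $j\in I$ is uniform among the influential features. The same holds for a null feature among the null features. So $V_j$ has mean TPR for $j\in I$ and mean FPR for $j\notin I$.

For large $C$, condition (7) holds. Lemma A.1 and a union bound give

$$\min_{j\in I}\hat q_j\ge R^{3/5}\max_{j\notin I}\hat q_j$$

with probability at least $1-3p^{-3}$. This proves case (a).

**Step 2: The pair scores have five possible means.** From here on we allow any $\lambda\in(0,1/\sqrt2]$. Let $H_{\alpha,\beta}(Y)=E[h_{\alpha,\beta}(G)\mid Y]$.

The functions $G_\alpha G_\beta$ for $\alpha<\beta$, together with $(G_\alpha^2-1)/\sqrt2$, are orthonormal. The numerator in (3) is at most 2 in absolute value. Bessel's inequality therefore gives

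$$\sum_{\alpha,\beta}H_{\alpha,\beta}(Y)^2\le1\quad\text{for every }Y.\tag{8}$$

The two factors in (4) are independent given $Y$. So the conditional mean of (4) is $\sum_{\mathcal R}H_{ij,i'k}(Y)^2$. Each factor has conditional second moment at most 1, so $EV_{jk}^2\le n^2$.

Let $F_{jk}(X^\sharp)$ be the conditional mean of the score returned by Step 2 of the algorithm. By (8), $F_{jk}\ge0$ and $\sum_{j,k}F_{jk}\le1$. The matrix $X^\sharp$ has strength $\tau/\lambda$. By the symmetry used in Step 1, $EF_{jk}(X^\sharp)$ takes only the following values:

- for $j=k$, it is $m_1$ if $j\in I$ and $m_0$ otherwise;
- for $j\ne k$, it is $m_{11}$, $m_{10}$ or $m_{00}$, according as two, one or none of $j,k$ lie in $I$.

These values do not depend on $\ell$ or $I$. Define

$$W=\sum_{j,k}EF_{jk}(X^\sharp)\le1,\qquad \Lambda=\max(p\,m_1,\ p^2m_{11}).$$

The key fact is that any advantage beyond that of a quadratic statistic makes $\Lambda$ large. It is proved in Section A.3.

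**Lemma A.2.** *A pair rule satisfies $|\mathrm{Adv}-E_0[\mathcal AQ]|\le12a\sqrt\Lambda$. A test satisfies $|\mathrm{Adv}-E_0[\mathcal AL]|\le12\sqrt n\,a\sqrt\Lambda$.*

**Step 3: A large $\Lambda$ gives exact recovery.** Let $R_1\in(1,p]$ and $\bar W\ge\max(W,1/p)$. Suppose that (7) holds with $R_1$ in place of $R$, and that

$$\Lambda\ge8R_1^2\bar W.\tag{9}$$

We claim that $\hat I=I$ with probability at least $1-1/p$.

By Lemma A.1, with probability at least $1-3p^{-2}\ge 1-1/p$, every $\hat q_{jk}$ is within a factor $R_1^{1/5}$ of $EF_{jk}\vee p^{-b}$. Work on this event. Each ranking is then within the same factor of an ideal ranking that has one value on $I$ and one on $I^c$. Before raising to $p^{-b}$, these pairs of values are

$$(m_1,\ m_0),\qquad(m_{11}\wedge m_{10},\ m_{10}\wedge m_{00}),\qquad(m_{11}\vee m_{10},\ m_{10}\vee m_{00}).$$

Since $s<p/2$, we have $m_0\le2\bar W/p$ and $m_{00}\le\theta$, where $\theta=8\bar W/p^2$. Both bounds are at least $p^{-b}$. By (9), one of three cases occurs.

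1. $m_1\ge8R_1^2\bar W/p$.
2. $m_{11}\ge R_1^2\theta$ and $m_{10}\ge R_1\theta$.
3. $m_{11}\ge R_1^2\theta$ and $m_{10}<R_1\theta$.

In case $k$, the $k$-th ideal ranking is at least $R_1$ times larger on $I$ than on $I^c$. So the ranking chosen by the algorithm has a ratio of at least $R_1^{3/5}$ at position $s$.

In any ranking, two features that are both in $I$, or both in $I^c$, differ by a factor of at most $R_1^{2/5}$. They therefore lie on the same side of the cut. The selected set is thus $I$ or $I^c$, and since it has size $s<p/2$, it is $I$.

**Step 4: Conclusion.** The matrix $\Pi$ has diagonal entries $s/p$ and off-diagonal entries $s(s-1)/(p(p-1))$. Hence

$$a/4\le\tau^2\|\Pi\|_F\le a,\qquad E_0Q^2=\tau^4\|\Pi\|_F^2,\qquad E_0L^2=\tfrac n2\tau^4\|\Pi\|_F^2.\tag{10}$$

In particular, $|E_0[\mathcal AQ]|\le a$ and $|E_0[\mathcal AL]|\le\sqrt n\,a$. In cases (b) and (c), Lemma A.2 now gives $\Lambda\ge(R-1)^2/144$. This is at least $8R$ when $R\ge C_0:=1200$. Apply Step 3 with $\bar W=1$ and $R_1=\sqrt R$. ∎

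### A.3 Proof of Lemma A.2

Let $f(x)$ be the mean output of $\mathcal A$ on input $x$, and put $u(M)=Ef(M+Z)$. The function $u$ is smooth with bounded derivatives. Define

$$D(M)=\nabla^2u(M)-\nabla^2u(0).$$

Differentiating the Gaussian density gives

$$\partial_\alpha\partial_\beta u(0)=E\big[f(G)(G_\alpha G_\beta-1\{\alpha=\beta\})\big],\qquad H(Y)=\frac{\sigma^2}{\sqrt8}\Big(\lambda^{-2}\nabla^2N_\lambda f(Y)-\nabla^2u(0)\Big).\tag{11}$$

Since $E\,N_\lambda f(M/\lambda+Z)=u(M)$ for every $M$, it follows that

$$EH(M/\lambda+Z)=\frac{\sigma^2}{\sqrt8}D(M).$$

In the algorithm, $Y$ has the law of $M_c/\lambda+Z$, where $M_c=\tau\operatorname{diag}(c)\,\ell\,\mathbf 1_I^\top$ and $\ell,I$ are uniform. Jensen's inequality and $\sigma^2\ge1/2$ give

$$\begin{aligned}D_1&:=E\sum_{(i,i')\in\mathcal R}\ \sum_{j\in I}D_{ij,i'j}(M_c)^2\le32\,s\,m_1,\\ D_2&:=E\sum_{(i,i')\in\mathcal R}\ \sum_{j\ne k\in I}D_{ij,i'k}(M_c)^2\le32\,s^2m_{11}.\end{aligned}$$

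By the definitions of $a$ and $\Lambda$,

$$\tau^2\big(\sqrt{sD_1}+s\sqrt{D_2}\big)\le\sqrt{32}\,a\sqrt\Lambda.\tag{12}$$

For $\xi\in[-1,1]^n$, write $\psi(\xi)=u(\tau\xi\mathbf 1_I^\top)$. Then $\partial_i\partial_{i'}\psi=\tau^2\sum_{j,k\in I}\partial_{ij}\partial_{i'k}u$.

**Pair rules.** Apply the fundamental theorem of calculus in the first two coordinates:

$$\mathrm{Adv}=E[\ell_1\ell_2\psi(\ell)]=\frac14\,E\int_{-1}^1\!\int_{-1}^1\partial_1\partial_2\psi(\xi_1,\xi_2,\ell_3,\dots,\ell_n)\,d\xi_1d\xi_2=\tau^2E\sum_{j,k\in I}\partial_{1j}\partial_{2k}u(M_c).$$

By (11), the last expression with $0$ in place of $M_c$ equals $E_0[fQ]$. Split the difference into the terms with $j=k$ and those with $j\ne k$. Cauchy–Schwarz bounds it by the left side of (12).

**Tests.** Changing one row at a time would cost a factor $n$. To pay only $\sqrt n$, we move all rows together along a martingale.

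Let $\xi_i(t)=\tanh(t\ell_i+B_i(t))$, with independent Brownian motions $B_i$. This is the conditional mean of $\ell_i$ given the path of $t\ell_i+B_i(t)$ up to time $t$. The coordinates are independent martingales in their own filtration. They start at 0, converge to $\ell_i$, and have quadratic variation $w_i(t)\,dt$, where $w_i=(1-\xi_i^2)^2$. In particular, $\int_0^\infty Ew_i(t)\,dt=E\ell_i^2=1$.

Itô's formula gives

$$\mathrm{Adv}=E[\psi(\ell)-\psi(0)]=\frac{\tau^2}2\int_0^\infty E\sum_iw_i(t)\sum_{j,k\in I}\partial_{ij}\partial_{ik}u\big(\tau\xi(t)\mathbf 1_I^\top\big)\,dt.$$

By (11), evaluating the derivatives at 0 instead gives $E_0[fL]$.

The variable $t\ell_i+B_i(t)$ has density $e^{-t/2}\cosh y$ with respect to $N(0,t)$. Hence, for a standard normal $g$,

$$Ew_i(t)^2\le E\big(1-\xi_i(t)^2\big)=e^{-t/2}E\operatorname{sech}(\sqrt t\,g)\le e^{-t/2}.$$

Given $t$, the vector $(c_i\ell_i)_i$ of the algorithm has the law of $\xi(t)$. Let $D_1(t)$ and $D_2(t)$ be the versions of $D_1$ and $D_2$ conditional on $t$. Cauchy–Schwarz gives

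$$|\mathrm{Adv}-E_0[fL]|\le\frac{\tau^2\sqrt n}2\int_0^\infty e^{-t/4}\Big(\sqrt{sD_1(t)}+s\sqrt{D_2(t)}\Big)dt.$$

The algorithm draws $t$ with density $e^{-t/4}/4$. By Jensen's inequality, the right side is at most $2\sqrt n\,\tau^2(\sqrt{sD_1}+s\sqrt{D_2})$. Now use (12) and $2\sqrt{32}\le12$. ∎

### A.4 Proof of Theorem 3.2

We may take $b\ge3$. If (a) fails, then for some $\gamma>0$ and infinitely many $p$,

$$\mathrm{TPR}\ge(1+\gamma)\max(\mathrm{FPR},p^{-b-1}).$$

Since $\tau'/(\tau\log p)\to\infty$, Theorem 3.1(a) contradicts hardness.

For (b) and (c), fix $\lambda\in(0,1/\sqrt2]$ and construct $F_{jk}$, $W$ and $\Lambda$ from $\mathcal A$ as in Section A.2. We show that $\Lambda$ is small when $\lambda$ is small.

**Step 1: The total score is small on pure noise.** Let $f=\sum_kf_k$ be the Hermite decomposition by degree. We have $N_\lambda f_k=\lambda^kf_k$ and $E\|\nabla^2f_k(Z)\|_F^2=k(k-1)Ef_k(Z)^2$. The Hessians of different degrees are orthogonal, and $\nabla^2f_2=\nabla^2u(0)$. By (11),

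$$E_0\sum_{j,k}F_{jk}\le E\|H(Z)\|_F^2=\frac{\sigma^4}8\sum_{k\ge3}k(k-1)\lambda^{2k-4}Ef_k(Z)^2\le\frac34\lambda^2.$$

The last step uses $k(k-1)2^{3-k}\le6$ for $k\ge3$.

**Step 2: It is also small when classes exist.** On input $x$, average $n^2p^5$ copies of $\sum_{j,k}V_{jk}(x)$ and clip the result to $[0,1]$. This is a polynomial-time test whose mean output is $\sum_{j,k}F_{jk}(x)+o(1)$, uniformly in $x$.

Apply Theorem 3.1(c) to this test at strength $\tau/\lambda$, with $R=C_0$. By hardness, its advantage is eventually less than $C_0\sqrt n\,a/\lambda^2$, which tends to 0. Thus $W\le\lambda^2$ for all large $p$.

**Step 3: Conclusion.** Suppose that $\Lambda\ge32\lambda^2$ for infinitely many $p$. Then (9) holds for those $p$, with $R_1=2$ and $\bar W=\lambda^2$. Condition (7) also holds with polynomial $T$, because $\eta=\tau/(\lambda\tau')=o(1/\log p)$. This contradicts hardness, so $\Lambda<32\lambda^2$ for all large $p$.

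Lemma A.2 now bounds the errors in (b) and (c) by $68\lambda a$ and $68\lambda\sqrt n\,a$. Since $\lambda$ is arbitrary, both claims follow.

The main terms are maximized by $\operatorname{sign}(Q)$ and $\operatorname{sign}(L)$, which run in polynomial time. The maxima are $E_0|Q|$ and $E_0|L|$. The $L^1$ and $L^2$ norms of a quadratic Gaussian polynomial agree up to an absolute constant. So (10) shows that these maxima have order $a$ and $\sqrt n\,a$.

Finally, hardness implies that (5) fails at $\tau'$, so $\sqrt n\,\tau'^2=O(\log p)$. If $s\le\sqrt p$, then $\sqrt n\,a\le2\sqrt n\,\tau^2\to0$. ∎

### A.5 Proof of Theorem 3.3

We use first derivatives in place of second derivatives. Choose $\lambda,\eta\in(0,1)$ with $\lambda\eta=1/\kappa$, and keep the notation $\sigma$, $f$ and $u$.

In each round, form $X^\sharp$ as before and permute its rows and columns at random to obtain $\tilde X$. Draw a scalar $c$ uniformly from $[0,1]$ and set $Y=c\tilde X+\sqrt{1-c^2}Z''$. Use the score

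$$V_j=\mathcal A(\lambda Y+\sigma G)\,\mathcal A(\lambda Y+\sigma G')\sum_iG_{ij}G'_{ij},$$

and undo the column permutation.

Given $Y$, this score has mean $\sum_iJ_{ij}(Y)^2$, where $J(Y)=E[f(\lambda Y+\sigma G)G\mid Y]$. Its second moment is at most $n$. As in (8) and (11), $\|J(Y)\|_F\le1$, and $EJ(A/\lambda+Z)=\sigma\nabla u(A)$ for every matrix $A$.

Condition on $M'$, and let $m_j$ be the mean score of feature $j$. These means sum to at most 1 and are equal on the null features. So $m_j\le2/p$ for $j\notin I$. If $M$ is balanced, they are also equal on $I$.

Let $M''$ be the signal after the fresh permutations, which has the law of $M'$. By Cauchy–Schwarz and Jensen's inequality,

$$\varepsilon=E\langle M'',\nabla u(cM'')\rangle\le\frac{\|M\|_F}{\sigma}\Big(\sum_{j\in I}m_j\Big)^{1/2}.$$

Therefore

$$m_*:=\max_{j\in I}m_j\ge\frac{\sigma^2\varepsilon^2}{s\|M\|_F^2}.\tag{13}$$

Also $\varepsilon\le\|M\|_F$, because $\|\nabla u\|_F\le1$. In both cases it now suffices to select every feature that attains $m_*$ and no null feature.

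**Case (i).** Here $R\le\sqrt p$. Take $\lambda^2=1/2$ and $b=3$. Then (13) gives $m_*\ge R^2/(2p)$.

By Lemma A.1, with probability at least $1-3p^{-3}$, all null features have $\hat q_j\le2R^{1/5}/p$, and all features attaining $m_*$ have $\hat q_j\ge R^{9/5}/(2p)$. Since $R\ge3$, the threshold $R/p$ separates them.

**Case (ii).** Take

$$\lambda=\eta=(1+\gamma)^{-1/2},\qquad\zeta=(1-\eta^2)/2,\qquad\delta=\zeta^2/32.$$

The hypothesis gives $s\le p^\delta$ and $m_*\ge\sigma^2p^{-2\delta}$. Let $q_j$ be the conditional mean of $V_j$ given the data.

For a null feature, (6) with $r=2$ gives $Eq_j^2\le(2/p)^{1+\zeta}$. Hence

$$P\Big(\max_{j\notin I}q_j>p^{-\zeta/4}\Big)\le4p^{-\zeta/2}.$$

For a feature attaining $m_*$, use (6) with $r=-\zeta/\eta^2$, so that $r'=\zeta$. Markov's inequality gives

$$P\big(q_j<3p^{-\zeta/4}\big)\le\big(3p^{-\zeta/4}m_*^{-1/\zeta}\big)^{|r|}=O\big(p^{-3\zeta^2/16}\big).$$

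There are at most $p^\delta$ such features, so the union of these events has vanishing probability.

With $T=np^2$ rounds, Chebyshev's inequality puts every average within $p^{-\zeta/4}/2$ of its $q_j$, with probability tending to one. The threshold $2p^{-\zeta/4}$ then separates the two groups. ∎
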